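# When common random numbers are forgotten: decoupling of the direct and random time change methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two simulations of a reaction network that use different rate constants and the same random numbers. For Gillespie's direct (GD) method we give a necessary and sufficient condition for the runs to become independent at long times. For the random time change (RTC) method we prove that only reactions with unchanged stationary flux can carry dependence. This gives a necessary and sufficient condition for mass action networks whose state space contains the empty state. These results need only positive recurrence and finite fluxes.

We then ask how long the coupling survives a relative change $\varepsilon$ of one rate constant. On a finite state space, the time for the GD method is always of order $1/\varepsilon$. For the RTC method we construct one bimolecular network in which, depending on a rate constant, the time is of order $\varepsilon^{-\alpha}$ for any $\alpha\in(0,1)$, $\log^2(1/\varepsilon)$, or $\log(1/\varepsilon)$. The last order is the smallest possible, and in that regime the passage from agreement to independence is a sharp cutoff.

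## Introduction

Estimators of parameter sensitivities of stochastic models often evaluate the model at several parameter values with common random numbers. For reaction networks, two standard choices are to share the random numbers of the GD method [8] or the Poisson processes of the RTC representation [7, 11]. They are also called the common random number and common reaction path methods [12].

Badowski [5, 6] expressed the variances of estimators of variance-based sensitivity indices through the mean squared difference of two such runs. In his experiments these variances depended strongly on the method and on the order of reactions. The RTC method was usually better, as in [12], but not always.

Anderson [1] observed numerically that with both methods the variance can grow in time to that of independent runs. Anderson and Koyama [2] proposed a heuristic explanation. The split and stacked couplings [1, 3, 4] are alternatives in which both runs share their noise in physical time. Existing theory includes monotonicity and continuity conditions for common random numbers in discrete event systems [9], and the dependence of variances on system size at a fixed time [13]. We know of no general proof of the observed decoupling, and of no result identifying its time scale.

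In this work we prove that decoupling occurs and describe exceptions to it (Theorems 1 and 3). We then determine its time scale for the GD method, and bound it for the RTC method (Theorem 5). The clocks of the RTC method drift apart at mean speed of order $\varepsilon$, which suggests a lifetime of order $1/\varepsilon$ for this method too. Theorem 6 shows that this is false. Interrupted clocks can amplify a perturbation exponentially, even in a Markov chain with 18 states.

The main difficulty for the RTC method is that each run may be ahead of the other in some Poisson processes and behind it in others. Each run then reads noise that has already influenced its partner. We remove this circular dependence by a stationary martingale argument, of the kind used for tail $\sigma$-fields in ergodic theory. In Theorem 6 we propagate timing errors as in perturbation analysis [9], and obtain an affine recursion of the type studied by Kesten [10].

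Chapter 1 recalls the constructions and Chapter 2 states the new results. Background facts and the longer proofs are in the appendices.

## 1. Literature overview

### 1.1. Reaction networks

A network has reactions $l\in I_L=\{1,\dots,L\}$, with transition vectors $s_l\ne0$ and rates $a_l(x)=a_l(k,x)$ on $\mathbb N^d$. We put $a=\sum_l a_l$, and call $l$ *enabled* at $x$ if $a_l(x)>0$. Under mass action kinetics,
$$a_l(k,x)=k_l\prod_i\binom{x_i}{\underline s_{l,i}},\qquad k_l>0,$$
where $\underline s_l$ is the vector of reactants. A reaction without reactants is an *inflow*. Rates are arbitrary unless mass action is mentioned.

We compare runs $Y$ and $Y'$ with parameters $p=(k,c)$ and $p'=(k',c')$, where $c,c'$ are the initial states. Primes refer to the second run.

**Standing assumption.** Each run starts in a closed communicating class with at least two states, on which it is nonexplosive and positive recurrent. Its stationary distribution $\pi$ has finite *fluxes*
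$$\varphi_l=\sum_x\pi(x)a_l(x).$$

We write $\varphi=\sum_l\varphi_l$, and delete reactions that are never enabled in either run.

### 1.2. The GD and RTC constructions

The **GD construction** uses independent variables $U_i\sim U(0,1)$ and $E_i\sim\mathrm{Exp}(1)$. Its jump chain and jump times start at $Z_0=c$ and $J_0=0$. Step $i$ fires the least $l$ with $\sum_{j\le l}a_j(Z_{i-1})\ge U_i\,a(Z_{i-1})$, and
$$J_i=J_{i-1}+w(Z_{i-1})E_i,\qquad w=1/a .$$
Both runs use the same $(U_i,E_i)$.

The **RTC construction** uses independent unit Poisson processes $N_l$ and solves
$$Y_t=c+\sum_ls_lN_l(\tau_l(t)),\qquad \tau_l(t)=\int_0^ta_l(Y_s)\,ds .$$
We call $\tau_l$ the clock of reaction $l$. Both runs use the same $N_l$. For $A\subset I_L$ we write $N_A=(N_l)_{l\in A}$.

### 1.3. Variances of estimators

For an output $g(Y_t)$ let
$$\operatorname{msd}_t(p,p')=\mathbb E\big(g(Y_t)-g(Y'_t)\big)^2 .$$
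This quantity determines the variance of finite difference estimators.

Scheme $ET$ of [5, 6] estimates a total sensitivity index of the conditional expectation. It draws parameters $P$, resamples one coordinate to get $P'$, and returns half the product of two conditionally independent copies of $g(Y_t)-g(Y'_t)$. Its estimator satisfies
$$4\,\mathbb E\widehat V_{ET}^{\,2}=\mathbb E\operatorname{msd}_t^2(P,P'). \tag{1}$$

## 2. Own research

### 2.1. Decoupling

A *test* of $Y$ is a family $F_t=f((Y_{t+s})_{0\le s\le b})$, where $b<\infty$, $f$ is measurable, $|f|\le1$, and $F_t$ has mean zero for the stationary chain. We always write $F$ for a test of $Y$ and $G$ for a test of $Y'$, with the same $b$.

**Definition.** The runs *decouple* if $\mathbb E F_tG_t\to0$ as $t\to\infty$ for all tests $F,G$.

The law of each window converges in total variation to its stationary law. Decoupling therefore says that the two windows become independent. In particular, the law of $(Y_t,Y'_t)$ tends to $\pi\otimes\pi'$.

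Since $\mathbb P(Y_t=x)\le\pi(x)/\pi(c)$, limits for bounded outputs extend by truncation to $g\in L^2(\pi)\cap L^2(\pi')$. Thus decoupling implies
$$\operatorname{msd}_t(p,p')\to\operatorname{Var}_\pi g+\operatorname{Var}_{\pi'}g+(\pi g-\pi'g)^2,$$
which is the limit for independent simulations.

### 2.2. Decoupling of the RTC method

Call reaction $l$ *tied* if $\varphi_l=\varphi'_l$, and let $\mathcal T$ be the set of tied reactions.

**Theorem 1.** *For the RTC construction the following hold.*

(a) *For all tests,*
$$\mathbb E F_tG_t-\mathbb E\big[\mathbb E(F_t\mid N_{\mathcal T})\,\mathbb E(G_t\mid N_{\mathcal T})\big]\longrightarrow0 .$$

(b) *If the class of either run contains a state at which no tied reaction is enabled, the runs decouple. In particular, they decouple if no reaction is tied.*

The proof is in Appendix B. Part (a) says that sharing the Poisson process of an untied reaction is asymptotically the same as not sharing it.

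Under mass action, $\varphi_l(\lambda k')=\lambda\varphi_l(k')$. So for fixed $k$, decoupling fails for at most $L$ vectors $k'$ on each ray.

**Corollary 2.** *Suppose that the kinetics is mass action and both classes contain the state $0$. The RTC runs decouple if and only if $k_l\ne k'_l$ for every inflow $l$.*

*Proof.* Only inflows are enabled at $0$, and the flux of an inflow is its rate constant. Sufficiency follows from Theorem 1(b).

An inflow with $k_l=k'_l$ fires at the same times in both runs. In stationarity, the probability of two jumps of one run within time $h$ is $o(h)$, by dominated convergence and $\varphi<\infty$. Hence
$$\liminf_{t\to\infty}\mathbb P(Y_{t+h}\ne Y_t,\ Y'_{t+h}\ne Y'_t)\ge k_lh-o(h).$$
Decoupling would bound the left side by $\varphi\varphi'h^2$. ∎

**Example.** The many births–many deaths model of [5, 6] has one species, five inflows and five death reactions. Change one inflow constant. Let $\beta,\beta'$ be the total inflow rates, $\beta_0$ the sum of the four unchanged ones, and $\gamma$ the sum of the death constants.

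Exactly the four unchanged inflows are tied. Given $N_{\mathcal T}$, both conditional means equal a deterministic term plus $\sum_ie^{-\gamma(t-t_i)}$, where $t_i\le t$ are the firing times of these inflows. The variance of this sum tends to $\beta_0/(2\gamma)$. By Theorem 1(a),
$$\operatorname{corr}(Y_t,Y'_t)\to\frac{\beta_0}{2\sqrt{\beta\beta'}} .$$
For equal inflow constants and an arbitrarily small nonzero perturbation, this is about $2/5$.

### 2.3. Decoupling of the GD method

**Theorem 3.** *The GD runs decouple if and only if, almost surely, $a(Z_n)\ne a'(Z'_n)$ for infinitely many $n$.*

The proof is in Appendix C.

**Corollary 4.** *In a mass action network, change only the constant $k_j$ of a reaction that is enabled somewhere in the class of $c'$. For every order of reactions, the GD runs decouple for all but countably many admissible values $k'_j$.*

*Proof.* The chain $Z'$ visits states enabling $j$ infinitely often. If decoupling fails, then $a(k,x)=a(k',x')$ for some $x$ and some such state $x'$. Each pair $(x,x')$ allows at most one value of $k'_j$. ∎

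### 2.4. Coupling horizons

Now let the class be finite and $c'=c$. Let $Y'$ be obtained by multiplying the rate of one reaction $j$ by $1+\varepsilon$. We let $\varepsilon\downarrow0$ and allow $t$ to depend on $\varepsilon$.

The runs *agree* at $t$ if $\mathbb P(Y_t\ne Y'_t)\to0$. They are *independent* at $t$ if the law of $(Y_t,Y'_t)$ tends to $\pi\otimes\pi$. A construction has *horizon* $H(\varepsilon)$ if the runs agree whenever $t/H\to0$ and are independent whenever $t/H\to\infty$.

**Theorem 5.** *For every such network and every $j$ the following hold.*

(a) *The GD construction has horizon $1/\varepsilon$ for every order of reactions. Moreover, $\mathbb P(Y_t\ne Y'_t)\le C\varepsilon(1+t)$.*

(b) *For some $c_0>0$, the RTC runs agree whenever $t\le c_0\log(1/\varepsilon)$.*

(c) *If every flux has a nonzero derivative in $\varepsilon$ at $0$, the RTC runs are independent whenever $\varepsilon^2t\to\infty$.*

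The proof is in Appendix C.

### 2.5. A network with short RTC horizons

Fix $\rho\in(1/2,1)$ and consider the following mass action network, where $i\in\{1,2\}$.

| Stage | Reactions |
|---|---|
| toss | $\mathsf T\to\mathsf U_+$, $\quad\mathsf T\to\mathsf U_-$ |
| set-up | $\mathsf U_++\mathsf W_i\to\mathsf D+\mathsf B_i+\mathsf C_i$, $\quad\mathsf U_-+\mathsf W_i\to\mathsf D+\mathsf B_{3-i}+\mathsf C_{3-i}$ |
| delay | $\mathsf D+\mathsf C_1\to\mathsf R+\mathsf C_1$ |
| race | $\mathsf R+\mathsf C_i\to\mathsf Q+\mathsf W_i+\mathsf C_i$ |
| reset | $\mathsf Q+\mathsf B_i\to\mathsf Q_i$, $\quad\mathsf Q_i+\mathsf C_i\to\mathsf T$ |

The toss reactions have constants $\rho$ and $1-\rho$, respectively. All other constants equal $1$. The initial state has one particle each of $\mathsf T,\mathsf W_1,\mathsf C_1,\mathsf C_2$, and its class has 18 states. In $Y'$, the race reaction with $i=1$ has constant $1+\varepsilon$.

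**Theorem 6.** *The RTC construction for this network has horizon*
$$H(\varepsilon)=\begin{cases}\varepsilon^{-\alpha},\quad \alpha=\log_2\dfrac{2(1-\rho)}{\rho},& 1/2<\rho<2/3,\\[2mm] \log^2(1/\varepsilon),&\rho=2/3,\\[1mm] \log(1/\varepsilon),&2/3<\rho<1.\end{cases}$$
*In the last case there is a cutoff at*
$$t_*=\frac{55}{12}\cdot\frac{\log_2(1/\varepsilon)}{\rho-2/3}.$$
*That is, for each $\eta\in(0,1)$ the runs agree at $t\le(1-\eta)t_*$ and are independent at $t\ge(1+\eta)t_*$.*

The proof is in Appendix D. The exponent $\alpha$ takes every value in $(0,1)$, and the last case shows that Theorem 5(b) has the best possible order.

**Corollary 7.** *Let $\rho>2/3$, $t=2t_*$, and let $g$ be nonconstant on the class. Let $P$ take the two parameter values above with equal probabilities. For small $\varepsilon$, the variance of $\widehat V_{ET}$ under the RTC method exceeds that under the GD method by a factor of at least $c_1(\varepsilon\log(1/\varepsilon))^{-2}$, where $c_1>0$.*

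*Proof.* By (1), the second moment is $\operatorname{msd}_t^2(p,p')/8$. The estimated index tends to zero because both marginal laws tend to $\pi$. Under RTC, $\operatorname{msd}_t\to2\operatorname{Var}_\pi g>0$. Under GD, $\operatorname{msd}_t\le C\varepsilon\log(1/\varepsilon)$. ∎

## Conclusions

The loss of coupling seen in [1, 2] is a general property of both constructions, but the conditions differ. The GD method retains dependence exactly when, with positive probability, the total rates of the two runs eventually match step by step. The RTC method can retain dependence only through reactions with equal fluxes.

The order of reactions affects variances at a fixed time [5, 6], but it cannot change the order of the GD horizon on a finite class. The RTC horizon has no universal order, and can be as short as the logarithm of the GD horizon.

Some questions remain. We have no necessary and sufficient condition for RTC decoupling when tied reactions are enabled in every state, apart from Corollary 2. We do not know whether the order $\varepsilon^{-2}$ in Theorem 5(c) is attained. The network of Theorem 6 was designed to be solvable, and we do not know how common short horizons are in biochemical models.

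## Appendix A. Mathematical background

Below, $c$ and $C$ in estimates are positive constants that do not depend on $t$ or $\varepsilon$. "W.h.p." means with probability tending to one, and $\xi=O_P(b)$ means that $\xi/b$ is asymptotically tight.

### A.1. Stopping points

For $u\in[0,\infty]^L$, let $\mathcal F_u$ be generated by the restrictions of $N_l$ to $[0,u_l]$, together with any auxiliary variables independent of the $N_l$. A random vector $\sigma$ is a *stopping point* if $\{\sigma\le u\}\in\mathcal F_u$ for all $u$. The $\sigma$-field $\mathcal F_\sigma$ consists of the events $B$ with $B\cap\{\sigma\le u\}\in\mathcal F_u$ for all $u$.

We use the following standard facts (see [11] and [7, Sections 2.8 and 6.2]).

- **(S1)** The vector $\tau(t)$ is a stopping point, and the run up to time $t$ is $\mathcal F_{\tau(t)}$-measurable. The same holds at stopping times of the run. Coordinatewise maxima of stopping points are stopping points.
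- **(S2)** If $\sigma,\sigma'$ are stopping points and $\xi$ is $\mathcal F_\sigma$-measurable, then $\xi\mathbf 1\{\sigma\le\sigma'\}$ is $\mathcal F_{\sigma'}$-measurable.
- **(S3)** Given $\mathcal F_\sigma$, the processes $N_l(\sigma_l+\cdot)-N_l(\sigma_l)$ with $\sigma_l<\infty$ are independent unit Poisson processes.

### A.2. Random delays

For a test $F$ put
$$e(t,\ell)=\mathbb E\Big|\frac1\ell\int_0^\ell F_{t+h}\,dh\Big| .$$
Convergence to stationarity and the ergodic theorem give $\lim_{\ell\to\infty}\lim_{t\to\infty}e(t,\ell)=0$.

**Lemma 8.** *Let $\mathcal G$ be a $\sigma$-field and $T,T'$ random times. Suppose that on an event $\Omega_0\in\mathcal G$:*

- *$T,T'$ are finite and the path $(Y_{T+s})_{s\ge0}$ is $\mathcal G$-measurable;*
- *given $\mathcal G$, the laws of $(T,T')$ and $(T-h,T')$ are within $\eta$ in total variation for $0\le h\le\ell$.*

*If $\xi$ is measurable with respect to $\mathcal G\vee\sigma(T')$ and $|\xi|\le\mathbf 1_{\Omega_0}$, then*
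$$|\mathbb E(F_t\xi;\,T\le t)|\le e(t,\ell)+3\eta .$$

*Proof.* Given $\mathcal G$, the variable $F_{t+h}\,\xi\,\mathbf 1\{T\le t+h\}$ is a function of $(T-h,T')$. This function is bounded by one and does not depend on $h$. So its expectation is within $2\eta$ of the expectation for $h=0$.

Also $\mathbb P(\Omega_0,\ t<T\le t+h)\le\eta$. Thus $\mathbb E(F_t\xi;T\le t)$ is within $3\eta$ of $\mathbb E(F_{t+h}\xi;T\le t)$. Average over $h$. ∎

We apply the lemma when
$$(T,T')=v_0+\Gamma_1v_1+\Gamma_2v_2, \tag{2}$$
where the vectors $v_i\in\mathbb R^2$ are $\mathcal G$-measurable and $\Gamma_1,\Gamma_2$ are conditionally independent $\mathrm{Gamma}(m,1)$ variables.

Suppose that the matrix with columns $v_1,v_2$ has an inverse of norm at most $C$. A translation of $(T,T')$ by $(h,0)$ is then a translation of $(\Gamma_1,\Gamma_2)$ by a vector of length at most $Ch$. The gamma density is unimodal with maximum $O(m^{-1/2})$, so
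$$\eta\le C'\ell/\sqrt m . \tag{3}$$
The same bound holds if $T'=0$ and $T$ is a $\mathcal G$-measurable variable plus a fixed positive multiple of $\Gamma_1$.

In each application we first take the limit in $t$ or $\varepsilon$, then let $m\to\infty$, and finally $\ell\to\infty$.

## Appendix B. Proof of Theorem 1

For $A\subset I_L$, let $\tau^A(s)$ have coordinates $\tau_l(s)$ for $l\in A$ and $\infty$ otherwise. Put $\mathcal G^A_s=\mathcal F_{\tau^A(s)}$. This $\sigma$-field contains the past of $Y$ and the *whole* of $N_{A^c}$.

**Lemma 9.** *There are numbers $\delta(K)\to0$, depending only on $p$ and $F$, such that for all $A$ and $t\ge K$,*
$$\big\|\mathbb E(F_t\mid\mathcal G^A_{t-K})-\mathbb E(F_t\mid N_{A^c})\big\|_2\le\delta(K).$$

*Proof.* First let $Y_0\sim\pi$ be independent of the Poisson processes. Let $\Phi_r(x,\nu)$ be the expectation of $F_r$ when $Y_0=x$ and $N_{A^c}=\nu$. By (S3) at $\tau^A(s)$, for $s\le t$,
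$$M_s:=\mathbb E(F_t\mid\mathcal G^A_s)=\Phi_{t-s}\Big(Y_s,\ \big(N_l(\tau_l(s)+\cdot)-N_l(\tau_l(s))\big)_{l\notin A}\Big).$$
By (S3) at $\tau(s)$, the joint law of the two arguments does not depend on $s$. Hence $\mathbb EM_s^2=q(t-s)$ for a single function $q\ge0$.

Since $M$ is a martingale, $q$ is nonincreasing and has a limit $q(\infty)$. Moreover,
$$\mathbb E(M_{t-K}-M_0)^2=q(K)-q(t)\le q(K)-q(\infty).$$
Conditioning on $Y_0=c$ multiplies this bound by at most $1/\pi(c)$. Take the maximum over the finitely many sets $A$. ∎

**Proof of (a).** Let $A=\{l:\varphi_l>\varphi'_l\}$ and $B=\{l:\varphi_l<\varphi'_l\}$. By the ergodic theorem, $\tau_l(t)/t\to\varphi_l$ and $\tau'_l(t)/t\to\varphi'_l$. So for fixed $K$ the event
$$\Omega_t=\{\tau'_l(t+b)\le\tau_l(t-K)\text{ for all }l\in A\}$$
holds w.h.p. By (S2), $G_t\mathbf 1_{\Omega_t}$ is $\mathcal G^A_{t-K}$-measurable. Lemma 9 gives
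$$\big|\mathbb EF_tG_t-\mathbb E[\mathbb E(F_t\mid N_{A^c})G_t]\big|\le\delta(K)+2\mathbb P(\Omega_t^c). \tag{4}$$

Let $\widetilde Y$ be the run with parameters $p$ driven by $N_{A^c}$ and an independent copy $\widetilde N_A$ of $N_A$. Let $\widetilde F$ be its test. The second expectation in (4) equals $\mathbb E\widetilde F_tG_t$. Letting $t\to\infty$ and then $K\to\infty$, we obtain
$$\mathbb EF_tG_t=\mathbb E\widetilde F_tG_t+o(1).$$

Include $\widetilde N_A$ in $\mathcal F_0$. W.h.p., $\widetilde\tau_l(t+b)\le\tau'_l(t-K)$ for all $l\in B$. The same argument, with Lemma 9 applied to $Y'$ and $B$, gives
$$\mathbb E\widetilde F_tG_t=\mathbb E\big[\widetilde F_t\,\mathbb E(G_t\mid N_A,N_{\mathcal T})\big]+o(1).$$
The first factor on the right depends only on $(\widetilde N_A,N_B,N_{\mathcal T})$. The two factors are therefore conditionally independent given $N_{\mathcal T}$, which proves (a).

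**Proof of (b).** By symmetry, assume that such a state $x_*$ belongs to the class of $Y$. Let $\mathcal G$ be generated by the sequence of reactions of $Y$ and all its holding times, except the first $m$ at $x_*$.

Tied clocks stand still at $x_*$. They tend to infinity, and the points of $N_l$ are the values of $\tau_l$ at the firings of $l$. Hence $N_{\mathcal T}$ is $\mathcal G$-measurable.

Let $T$ be the end of the $m$th visit to $x_*$. Given the sequence of reactions, holding times are independent exponential variables. So $T$ is a $\mathcal G$-measurable variable plus $\Gamma_1/a(x_*)$. Lemma 8, with $T'=0$ and $\xi=\operatorname{sign}\mathbb E(F_t\mid N_{\mathcal T})$, gives
$$\mathbb E\big|\mathbb E(F_t\mid N_{\mathcal T})\big|\le e(t,\ell)+C\ell/\sqrt m+\mathbb P(T>t).$$
Thus the left side tends to zero, and (a) completes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 5

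In the GD construction, let $n(t),n'(t)$ be the numbers of jumps by time $t$. Let $\mathcal K$ be generated by $n'(t-K)$ and the pairs $(U_i,E_i)$ with $i\le n'(t-K)$. Put
$$\Lambda=\{n(t+b)<n'(t-K)\}.$$
Both $\Lambda$ and $F_t\mathbf 1_\Lambda$ are $\mathcal K$-measurable. By lack of memory, given $\mathcal K$ the run $Y'$ continues from $Y'_{t-K}$ as the original Markov chain. So for every $\Lambda_0\in\mathcal K$ contained in $\Lambda$,
$$|\mathbb E(F_tG_t;\Lambda_0)|\le\mathbb E|\gamma_K(Y'_{t-K})|,\qquad\gamma_K(x)=\mathbb E(G_K\mid Y'_0=x). \tag{5}$$
The right side tends to zero as $t\to\infty$ and then $K\to\infty$. In the setting of Section 2.4, it is at most $Ce^{-cK}$, uniformly for small $\varepsilon$.

We call $(w(Z_{i-1}),w'(Z'_{i-1}))$ the *type* of step $i$. The step adds $E_i$ times its type to $(J,J')$.

### C.1. Proof of Theorem 3

*Sufficiency.* If $\varphi<\varphi'$, then $\Lambda$ holds w.h.p. and (5) gives decoupling. The case $\varphi>\varphi'$ is symmetric. Assume that $\varphi=\varphi'$.

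The chain $Z$ has stationary distribution $\pi a/\varphi$, and similarly for $Z'$. Each spends more than half of its steps in a finite set. Hence the Markov chain $(Z_n,Z'_n)$ almost surely enters a recurrent class and visits each of its states infinitely often.

By hypothesis, some state of this class has $w\ne w'$. The types of its states cannot all be proportional. Otherwise $w'=\lambda w$ on the class for some $\lambda\ne1$, whereas the averages of $w(Z_n)$ and $w'(Z'_n)$ both tend to $1/\varphi$.

So two linearly independent types $v_1,v_2$ occur infinitely often. Choose them measurably in terms of $(U_i)$, and select the first $m$ steps of each type. Let $\mathcal G$ be generated by all $U_i$ and all unselected $E_i$. Let $T,T'$ be the times at which the two runs complete the last selected step.

Then (2) holds. Let $\Omega_0$ be the event that the inverse of the matrix $(v_1\ v_2)$ has norm at most $C$. Apply Lemma 8 with $\xi=G_t\mathbf 1_{\Omega_0}\mathbf 1\{T'\le t\}$. It gives $\limsup_t|\mathbb EF_tG_t|\le\mathbb P(\Omega_0^c)$, which tends to zero as $C\to\infty$.

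*Necessity.* If the condition fails, then with positive probability $J_n-J'_n$ is eventually constant. For large $b$, the windows $[t,t+b]$ of the two runs then contain complete holding intervals of exactly equal length, with probability bounded away from zero as $t\to\infty$.

For independent stationary runs, the event that there is no such equality has probability one. It is a countable union of measurable rectangles, since the two finite sets of lengths can be separated by a finite union of rational intervals. Decoupling gives convergence of probabilities for finite unions of rectangles. It would therefore force the probability of no equality to tend to one, a contradiction. ∎

### C.2. Proof of Theorem 5

Here we use tests with $b=0$.

**(a) Agreement.** While the jump chains coincide, each step selects different reactions with conditional probability at most $C\varepsilon$. Also $J'_n\le J_n\le(1+\varepsilon)J'_n$. The expected number of steps begun by time $t$ in either run is at most $C(1+t)$.

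If none of these steps differs and $Y_t\ne Y'_t$, then $Y$ jumps in $(t,(1+\varepsilon)t]$. This has probability at most $C\varepsilon t$, which proves the stated bound.

**(a) Independence.** Let $\varepsilon t\to\infty$. Call a pair of states $(x,x')$ *bad* if $w(x)\ne w(x')$, with the unperturbed $w$ on both sides. Otherwise call it *good*. For small $\varepsilon$, the types of a bad and a good pair form a matrix with uniformly bounded inverse.

Let $\sigma\le\infty$ be the first step by which some bad pair and some good pair have each started $m$ steps. Select the first $m$ steps of each, and define $\mathcal G$ as in C.1. Put
$$B=\{\sigma<\infty,\ J_\sigma\le t,\ J'_\sigma\le t\}.$$
Lemma 8 gives
$$|\mathbb E(F_tG_t;B)|\le e(t,\ell)+C\ell/\sqrt m. \tag{6}$$

Any fixed number of initial steps are good w.h.p. So w.h.p. at most $Cm$ steps up to $\sigma$ are bad. On $B^c$ we have $n_0:=\min(n(t),n'(t))<\sigma$. Since $w-w'=\varepsilon(a_j/a)w'$,
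$$J_{n_0}-J'_{n_0}=\varepsilon\int_0^{J'_{n_0}}\frac{a_j}{a}(Y'_s)\,ds+\sum_{i\le n_0}\big(w(Z_{i-1})-w(Z'_{i-1})\big)E_i .$$

Only bad steps contribute to the sum, so on $B^c$ it is $O_P(1)$ for fixed $m$. The ratios $J_n/J'_n$ are bounded above and below, so $J'_{n_0}\ge ct$ w.h.p. By the law of large numbers, which is uniform for small $\varepsilon$, the integral term is at least $c\varepsilon t$ w.h.p.

Thus, up to an event of vanishing probability, $J'_{n_0}\le t-c\varepsilon t$ on $B^c$. The run $Y'$ jumps in $(t-c\varepsilon t,\,t-K]$ w.h.p. This forces $n_0<n'(t-K)$, and so $n_0=n(t)$. We have shown that $\mathbb P(B^c\setminus\Lambda)\to0$.

On $\Lambda$ we have $B=\{\sigma\le n(t)\}$, so $B^c\cap\Lambda\in\mathcal K$. Combining (5) and (6), and letting $K,m,\ell$ tend to infinity in this order, proves independence.

**(b)** Suppose that the first $i$ reactions of the RTC runs coincide, and put
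$$d_i=\max_l|\tau_l(J_i)-\tau'_l(J'_i)|.$$
Both runs now wait for the same Poisson points. The putative waiting times $t_l,t'_l$ of enabled reactions therefore satisfy
$$(t_l-Cd_i)/(1+\varepsilon)\le t'_l\le t_l+Cd_i .$$

Let $t_{\min}$ be the smallest $t_l$. If its gap to the second smallest exceeds $C_1(d_i+\varepsilon t_{\min})$, the next reactions also coincide. In that case both $d_{i+1}$ and the difference of the holding times are at most $C_1(d_i+\varepsilon t_{\min})$. Here $C_1>1$ is a suitable constant.

Given the past of $Y$ alone, the $t_l$ are independent exponential variables with rates bounded above and below. So the gap is less than $\sqrt\varepsilon$ with probability at most $C\sqrt\varepsilon$.

Let $n$ be the largest integer with $C_1^n\le\varepsilon^{-1/4}$. W.h.p., in each of the first $n$ steps $t_{\min}\le n$ and the gap is at least $\sqrt\varepsilon$. By induction, $d_i\le n^2\varepsilon^{3/4}$ and the first $n$ reactions coincide. Their times differ by $o(1)$.

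If $t\le c_0\log(1/\varepsilon)$ with $c_0$ small, then $J_n>t+1$ w.h.p. Also, w.h.p. $Y$ has no jump within $o(1)$ of $t$. Hence the runs agree at $t$.

**(c)** On a finite class, $\mathbb E\tau_l(t)=\varphi_lt+O(1)$ and $\operatorname{Var}\tau_l(t)=O(t)$. The same holds for $Y'$, uniformly for small $\varepsilon$. By assumption, $|\varphi_l-\varphi'_l|\,t\ge c\varepsilon t\gg\sqrt t$.

So both clock comparisons in the proof of Theorem 1(a) hold w.h.p. The function $\delta$ in (4) belongs to the unperturbed run and does not depend on $\varepsilon$. Hence again $\mathbb EF_tG_t=\mathbb E\widetilde F_tG_t+o(1)$.

There are no ties, so $\widetilde Y$ and $Y'$ share only $N_B$. On the event $\{\widetilde\tau_l(t)\le\tau'_l(t-K),\ l\in B\}$, the variable $\widetilde F_t$ is $\mathcal F_{\tau'(t-K)}$-measurable. By (S3), $|\mathbb E\widetilde F_tG_t|\le Ce^{-cK}+o(1)$. Let $K\to\infty$. ∎

## Appendix D. Proof of Theorem 6

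### D.1. Rounds

A *round* is one passage through the five stages. Exactly one reaction is enabled in each state, except during a toss or a race.

The two toss reactions are always enabled together, at constant rates. The outcome and duration of the $n$th toss are thus read from the $n$th point of one merged Poisson process. They are the same in both runs, and the outcomes are i.i.d.

Number the race reactions $1,2$. Their constants in $Y'$ are $\theta_1=1+\varepsilon$ and $\theta_2=1$. Put $\bar\varepsilon=\varepsilon/(1+\varepsilon)$.

In each round, call the previous winner the *fresh* reaction $f$, with $f=1$ in the first round. Call the other the *waiting* reaction $h$. Let $\kappa_n$ be the ratio of the counts of $\mathsf C_f$ and $\mathsf C_h$ during race $n$. It equals $2$ with probability $\rho$ and $1/2$ otherwise, and it is the same in both runs.

At the start of race $n$, let $r_l$ be the distance from $\tau_l$ to the next point of $N_l$. In $Y$, the fresh reaction wins if and only if $r_f/\kappa_n<r_h$. Put
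$$D_n=\min(r_f/\kappa_n,\,r_h),\qquad A_n=\begin{cases}1&\text{if }f\text{ wins},\\ \kappa_n&\text{if }h\text{ wins}.\end{cases}$$
By (S3), the triples $(\kappa_n,A_n,D_n)$ are i.i.d. Given $(\kappa_n,A_n)$, we have $D_n\sim\mathrm{Exp}(1+\kappa_n)$. Moreover,
$$\mathbb P(A_n=2)=\frac\rho3,\qquad \mathbb P(A_n=\tfrac12)=\frac{2(1-\rho)}3,\qquad \mu:=\mathbb EA_n=1+\frac{2\rho-1}3>1 .$$

Let $S_n=\sum_{i\le n}\log_2A_i$ and $\Delta_n=\max_{0\le i\le j\le n}(S_j-S_i)$. The lazy walk $S$ has drift $\rho-2/3$. We need three facts about it.

- **(W1)** If $\rho>2/3$, then $S_n/n$ and $\Delta_n/n$ tend to $\rho-2/3$.
- **(W2)** If $\rho=2/3$, then $\Delta_n/\sqrt n$ converges in law to a positive finite variable, by Donsker's theorem.
- **(W3)** If $\rho<2/3$, then $\mathbb EA_1^\alpha=1$, and $\mathbb P(\Delta_n\ge x)\to1$ whenever $x\ge1$ and $n2^{-\alpha x}\to\infty$.

For the last claim, the walk reflected at its minimum is positive recurrent. By the gambler's ruin formula, each excursion reaches height $x$ with probability at least $c2^{-\alpha x}$.

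By symmetry, $\mathsf C_1$ is the doubled catalyst in half of the rounds of $Y$. The mean length of a round is therefore
$$1+1+\tfrac34+\tfrac13+1+\tfrac12=\tfrac{55}{12}.$$
For $Y'$ it differs by $O(\varepsilon)$. So as $n\to\infty$ and $\varepsilon\to0$, both runs finish round $n$ at time $(55/12+o(1))n$, in probability. For $\rho>2/3$, put $n_*=\log_2(1/\varepsilon)/(\rho-2/3)$.

### D.2. Aligned runs

Call round $n$ a *mismatch* if its winners in $Y$ and $Y'$ differ. Let $R_n,R'_n$ count the wins of reaction $1$ in the first $n$ rounds.

The runs are *aligned* at $n$ if $R_n=R'_n$ and round $n$ is not a mismatch. They are aligned at $0$. Once aligned, they remain so until the next mismatch.

With all clocks read at the end of round $n$, let
$$u_n=\frac{\tau'_1-\tau_1}{\theta_1}-(\tau'_2-\tau_2).$$
Let $\mathcal H_n$ be generated by $\kappa_1,\dots,\kappa_n$ and by $N_1,N_2$ up to the stopping point $(\tau_l\vee\tau'_l)_{l=1,2}$.

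**Lemma 10.** *Suppose that $\varepsilon\le1$ and the runs are aligned at $n$.*

(i) *If round $n+1$ is not a mismatch, then*
$$u_{n+1}=A_{n+1}(u_n+\bar\varepsilon D_{n+1}), \tag{7}$$
*and the durations of the two races differ by at most $|u_n|+\varepsilon D_{n+1}$.*

(ii) *Given $\mathcal H_n$, round $n+1$ is a mismatch with probability at most $C(|u_n|+\varepsilon)$. This probability is at least $c$ if $|u_n|>1$.*

(iii) *If $|u_n|\le1$, the conditional law of $(\kappa_i,A_i,D_i)_{i>n}$ given $\mathcal H_n$ has density at most $e^2$ with respect to its unconditional law.*

*Proof.* The two fresh clocks sit at the same point of $N_f$. The two waiting clocks lie in the same gap of $N_h$.

Let $z=(\tau'_h-\tau_h)/\theta_h$. Put $\chi=1$ if $h=1$, and $\chi=-1$ otherwise. Then $u_n=\chi z$ and $1/\theta_f-1/\theta_h=\chi\bar\varepsilon$. Write $D=D_{n+1}$ and $\kappa=\kappa_{n+1}$.

If $f$ wins in both runs, the waiting clocks advance by $D$ and $D\theta_h/\theta_f$. So $z$ increases by $\chi\bar\varepsilon D$.

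If $h$ wins in both runs, the clocks of $f$ advance by $\kappa D$ and $\kappa\theta_f(D/\theta_h-z)$. Reaction $f$ becomes the waiting one. The new value of $z$ is $-\kappa(z+\chi\bar\varepsilon D)$, and $\chi$ changes sign. Both cases give (7).

Multiplied by the count of $\mathsf C_h$, the duration of the race is $D$ in $Y$. In $Y'$ it is $D/\theta_f$ in the first case and $D/\theta_h-z$ in the second. This completes (i).

By (S3), given $\mathcal H_n$, the variables $r_f=r'_f$ and $\min(r_h,r'_h)$ are independent $\mathrm{Exp}(1)$ variables. Also $|r_h-r'_h|=\theta_h|u_n|$. A mismatch occurs exactly when $r_f/\kappa$ lies between $r_h$ and $r'_h\theta_f/\theta_h$.

The expected length of this interval is at most $C(|u_n|+\varepsilon)$. If $|u_n|>1$ and $\min(r_h,r'_h)\le1/8$, the interval contains $[1/4,1/2]$. This proves (ii).

Finally, given $\mathcal H_n$, the race noise ahead of $Y$ is Poisson noise conditioned to have no point of $N_h$ in an initial interval of length $(\tau'_h-\tau_h)^+$. This length is at most $2$ when $|u_n|\le1$, which gives (iii). ∎

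The lemma also holds at stopping times of $(\mathcal H_n)$, by summing over their values.

### D.3. Agreement before the horizon

Let $v_0=0$ and $v_j=A_j(v_{j-1}+\bar\varepsilon D_j)$ for all $j\ge1$. Then $u_j=v_j$ before the first mismatch.

Take $n=\lfloor(1-\eta/2)n_*\rfloor$ if $\rho>2/3$, and any $n=o(H)$ otherwise. In all cases $n\varepsilon\to0$. We claim that
$$\max_{j\le n}v_j\to0\quad\text{in probability.} \tag{8}$$
For $\rho\ge2/3$, this follows from (W1), (W2) and
$$\max_{j\le n}v_j\le\varepsilon\,2^{\Delta_n}\sum_{i\le n}D_i .$$
For $\rho<2/3$, subadditivity of $x^\alpha$ and $\mathbb EA_1^\alpha=1$ show that $v_j^\alpha-Cj\varepsilon^\alpha$ is a supermartingale. Hence $\mathbb P(\max_{j\le n}v_j>x)\le Cn\varepsilon^\alpha x^{-\alpha}$, and (8) follows.

Let $\sigma=n\wedge\inf\{j:v_j>1\}$. We have
$$v_\sigma\le\min\Big(2,\max_{j\le n}v_j\Big)+2\varepsilon\sum_{i\le n}D_i .$$
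So $\sigma=n$ w.h.p. and $\mathbb Ev_\sigma\to0$. The conditional mean of $v_{j+1}$ given the first $j$ triples is at least $\mu v_j$. Therefore
$$(\mu-1)\,\mathbb E\sum_{j<\sigma}v_j\le\mathbb Ev_\sigma\to0 .$$

By Lemma 10(ii), w.h.p. there is no mismatch in the first $n$ rounds. By Lemma 10(i), the sum of the differences of race durations tends to zero in probability. All other holding times coincide before the first mismatch.

For $t$ in the claimed range of agreement, $n$ can be chosen as above so that round $n$ ends after $t+1$ w.h.p. Since $Y$ has bounded jump rates, the runs agree at $t$.

### D.4. Many mismatches after the horizon

Let $M_n$ be the number of mismatches in the first $n$ rounds.

**Lemma 11.** *We have $M_n\to\infty$ in probability if $\rho\le2/3$ and $n/H\to\infty$. The same holds if $\rho>2/3$ and $n\ge(1+\eta)n_*$.*

*Proof.* A *spell* is a maximal interval of indices at which the runs are aligned. We bound the lengths of spells, and then the time spent with $R_j\ne R'_j$.

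If (7) is started from a value $u$ and rounds are renumbered from that moment, its solution is
$$\widetilde u_j=2^{S_j}u+\bar\varepsilon\sum_{i\le j}2^{S_j-S_{i-1}}D_i . \tag{9}$$

*Step 1: spells for $\rho\le2/3$.* Start from an aligned state with $|u|\le1$, and fix a small $\zeta>0$. By (W2) or (W3), there is $\lambda$ such that, for small $\varepsilon$,
$$\mathbb P\big(\bar\varepsilon\,2^{\Delta_{\lfloor\lambda H\rfloor}}<1/\zeta\big)\le\zeta .$$

Choose $i\le j\le\lambda H$ maximizing $S_j-S_{i-1}$. Under the i.i.d. law, condition on all $\kappa$'s, all $A$'s, and all $D$'s other than $D_i$. The density of $D_i$ is at most $3$. By (9), $\mathbb P(|\widetilde u_j|\le1)\le7\zeta$.

Take $7e^2\zeta\le1/2$ and apply Lemma 10(iii). With conditional probability at least $1/2$, within $\lambda H$ rounds the spell ends or reaches $|u|>1$. By Lemma 10(ii), from *any* aligned state the spell therefore ends within $\lambda H+1$ rounds with probability at least $c/2$. Iterating, each spell has length $O_P(H)$.

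*Step 2: spells for $\rho>2/3$.* Fix $x\in(0,1/4)$. We claim that a spell that has reached $|u|\ge x$ has remaining length $O_P(1)$.

Suppose first that $x\le|u|\le1$. For large fixed $j$, the first term in (9) exceeds $2$ in absolute value with probability close to one, by (W1). The second term tends to zero with $\varepsilon$. By Lemma 10(iii), the spell ends or reaches $|u|>1$ within $j$ rounds, with probability arbitrarily close to one.

From $|u|>1$, the spell ends in the next round with probability at least $c$. If it continues, (7) and $D\le2r_f$ give $|u|\ge1/4$, except with probability $o(1)$. Repeating these two stages a large fixed number of times proves the claim.

We have $v_j\ge\bar\varepsilon D_12^{S_j}$, so (W1) and the claim show that the first spell ends by round $(1+\eta/2)n_*+O_P(1)$.

If a later spell starts at $j$, then $R_{j-1}=R'_{j-1}$ and round $j-1$ is a mismatch. In race $j$ the runs wait for the same Poisson points, and their catalyst counts are interchanged.

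Suppose that $l$ wins this race in both runs. The loser's clocks advance by
$$\vartheta r_l\qquad\text{and}\qquad\vartheta^{-1}(\theta_{3-l}/\theta_l)\,r'_l,\qquad\vartheta\in\{2,\tfrac12\}.$$
Given $\mathcal H_{j-1}$ and $\kappa_j$, both $r_l$ and $r'_l$ are constants plus the same $\mathrm{Exp}(1)$ variable. Thus $u_j$ is an affine function of this variable, with slope at least $1$ in absolute value for small $\varepsilon$.

Summing over $l$, the conditional probability that a spell starts at $j$ with $|u_j|<x$ is at most $4x$. Apply this after each of the first $k$ mismatches, for fixed $k$, and then let $x\to0$. By the claim, the spells that start immediately after these mismatches have total length $O_P(1)$.

*Step 3: unequal counts.* Suppose that $R_j>R'_j$. Then $Y$ has passed more points of $N_1$, and $Y'$ has passed more points of $N_2$. In race $j+1$, the distances $r_2$ and $r'_1$ are $\mathcal H_j$-measurable. By (S3), $r_1$ and $r'_2$ are conditionally independent $\mathrm{Exp}(1)$ variables.

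Given $\mathcal H_j$ and $\kappa_{j+1}$, the two winners are therefore independent. Reaction $2$ wins in $Y$ with probability $e^{-2r_2}$ or $e^{-r_2/2}$. So the conditional probability $p_j$ of a mismatch in round $j+1$, given $\mathcal H_j$, is at least $\psi(r_2)$, where
$$\psi(r)=\min(e^{-2r},\,1-e^{-r/2}).$$

The case $R_j<R'_j$ is symmetric. In both cases $p_j\ge\Psi_j:=\min(\psi(r_1),\psi(r_2))$. The variable $\Psi_j$ is positive, and its law depends on neither $j$ nor $\varepsilon$.

For fixed $k$ we have $\mathbb E\sum_jp_j\mathbf 1\{M_j\le k\}\le k+1$. Hence for a deterministic interval $I$ and any $x>0$,
$$\mathbb E\,\#\{j\in I:R_j\ne R'_j,\ M_j\le k\}\le|I|\,\mathbb P(\Psi_0<x)+\frac{k+1}x . \tag{10}$$
Thus the left side is $o(|I|)$ when $|I|\to\infty$.

*Step 4: counting.* Take $I=[1,n]$ if $\rho\le2/3$, and $I=[(1+\eta/2)n_*,(1+\eta)n_*]$ otherwise. Each $j\in I$ is a mismatch, has $R_j\ne R'_j$, or lies in a spell.

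On $\{M_n\le k\}$ there are at most $k$ mismatches and $k+1$ spells. By Steps 1 and 2 and by (10), the three kinds of indices then make up a vanishing fraction of $I$, outside an event of vanishing probability. Since they cover $I$, we get $\mathbb P(M_n\le k)\to0$. ∎

### D.5. Independence after the horizon

The delay reaction fires once per round, and no other reaction is enabled with it. The $n$th delay lasts $E_n$ divided by the count of $\mathsf C_1$, where $E_n$ is the $n$th gap of the Poisson process of this reaction. The $E_n$ affect neither the sequence of states nor any other holding time.

The pair of delays in the two runs is $E_n$ times a vector determined by the other Poisson processes. After a mismatch this vector is $(1,\frac12)$ or $(\frac12,1)$. Otherwise it is $(1,1)$ or $(\frac12,\frac12)$.

Let $t$ be in the claimed range of independence. Put $n=\lfloor t/10\rfloor$ if $\rho\le2/3$, and $n=\lceil(1+\eta/2)n_*\rceil$ otherwise. W.h.p., both runs finish round $n+1$ before time $t$.

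Fix $m$. By Lemma 11, w.h.p. one of the first two vectors occurs at least $m$ times in these rounds. By D.3, w.h.p. one of the last two does too. Let $\Omega_0$ be the event that both happen, and on it select $m$ delays of each of the two kinds.

Let $\mathcal G$ be generated by the other Poisson processes and the unselected $E_i$. Let $T,T'$ be the times at which the runs complete the last selected delay. Then (2) and (3) hold on $\Omega_0$, and w.h.p. $T,T'\le t$.

Lemma 8 with $\xi=G_t\mathbf 1_{\Omega_0}\mathbf 1\{T'\le t\}$ gives
$$|\mathbb EF_tG_t|\le e(t,\ell)+C\ell/\sqrt m+o(1).$$
Letting $\varepsilon\to0$, then $m\to\infty$, and then $\ell\to\infty$ proves independence. ∎
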